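\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Limit Laws and the Expectation--Variance Tradeoff\\ in the DNA Random Access Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random access coverage depth problem, $k$ information strands are encoded with a linear code, and encoded strands are drawn at random until a requested strand can be decoded. We ask which distributions the number $\tau$ of draws can have when $k\to\infty$ and the code length is unrestricted. At every scale $\sqrt k\ll b_k\ll k$ we determine all limit laws of $(\tau-k)/b_k$, assuming that its positive part stays bounded in $L^2$. They are described by a single linear inequality for the quantile function, and this description fails at every scale $O(\sqrt k)$. We show that the worst-case expectation of a linear code lies at most $1+o(1)$ worst-case standard deviations below $k$, and that the constant $1$ is sharp. We also determine the exact asymptotic tradeoff between expectation and variance, over all linear codes, for expectations between $m_*k$ and $k$, where $m_*\approx0.924$. The tradeoff is given by an explicit curve, whose points are attained exactly when its parameter is at most $4/(27\log2)$.
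\end{abstract}

\bigskip

\section{Introduction}

A DNA storage system keeps its strands in an unordered pool, and a sequencer returns them in random order and with repetitions. The cost of retrieving a piece of data is therefore a random number of reads. The \emph{random access coverage depth problem}, introduced in~\cite{BSGY}, asks how much this number can be reduced by coding.

In this problem, $k$ information strands are encoded by a rank $k$ matrix $G\in\F_q^{k\times n}$. Columns of $G$ are sampled independently and uniformly, and $\tau_i(G)$ is the number of samples after which their span first contains the basis vector $e_i$. Most work concerns $\E[G]=\max_i\E[\tau_i(G)]$. This quantity equals $k$ for the identity matrix and for many classical codes~\cite{BSGY,GBRY}, and smaller values are obtained in~\cite{BSGY,BEG+,WY}. Hofmeister, Bitar, and Yaakobi~\cite{HBY} reach about $0.7869k$ with LT codes and prove an asymptotic lower bound of $\pi k/4$ for such codes under peeling decoding. Bar-Lev, Elishco, and Gabrys~\cite{BEG} extend that bound to symmetric ensembles of bounded column weight under optimal decoding.

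The expectation alone does not tell a user how many reads to order. Bodur, Lia, L\'opez, Ludhani, Ravagnani, and Seccia~\cite{BLL+} therefore study the entire distribution of $\tau_i(G)$. They give formulas for its mass function and its moments, and they show that codes with the same expectation can have quite different variances. Their results describe the distribution of a given code. In this paper we consider the inverse questions. Which distributions can occur at all? And how much variance must a code accept in order to have an expectation below $k$? We study these questions for $k\to\infty$. Our lower bounds hold for all generator matrices over all finite fields. Our constructions work over every fixed field, but we place no bound on their length $n$.

The paper is structured as follows. Section~\ref{sec:rank} contains two estimates for the rank of a random sample of columns, and Section~\ref{sec:fountain} gives a finite-length analysis of fountain codes. Fountain codes play two roles. They are our constructions, and they serve as test distributions in a lower bound for arbitrary codes. The second role lets us treat fluctuations smaller than $\sqrt k$, which are lost if the number of reads is replaced by a Poisson variable.

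In Section~\ref{sec:laws} we classify the limit laws of $(\tau_i(G)-k)/b_k$ for $\sqrt k\ll b_k\ll k$, where $i$ is uniformly random and the positive parts are bounded in $L^2$. A law with square-integrable positive part and quantile function $Q$ occurs if and only if
\[
\int_0^1Q(z)\log\frac1{1-z}\,dz\ \ge\ 0.
\]
Thus every shape with finite variance is possible, and the shape determines exactly how far below $k$ the distribution can be placed. At scales $O(\sqrt k)$ the inequality remains necessary but is no longer sufficient.

In Section~\ref{sec:variance} we compute the smallest asymptotic variance of a linear code with a prescribed expectation between $m_*k\approx0.924k$ and $k$, together with the unique optimal limit law. We also prove that the curve describing the optimum is not attained beyond its point with expectation $m_*k$. The optimum for smaller expectations, including the smallest expectation itself, remains open.

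Finally, in Section~\ref{sec:moments} we show that no code saves more than $1+o(1)$ standard deviations over $k$ reads, and that the asymptotically smallest $p$-th moment, divided by $k^p$, tends to $e^{\gamma-1}$ as $p\to\infty$. We close with a comparison with the codes studied in~\cite{BLL+}.

\section{The rank of a random sample of columns}\label{sec:rank}

We first fix notation. The matrix $G\in\F_q^{k\times n}$ has rank $k$ and may have repeated or zero columns. We write $\mu$ for the distribution of a uniformly chosen column, $V_r$ for the span of the first $r$ draws, and
\[
\E[G]=\max_i\E[\tau_i(G)],\qquad\sigma[G]=\max_i\sqrt{\Var[\tau_i(G)]}.
\]
We let $\tau=\tau_I(G)$, where $I$ is uniform on $\{1,\dots,k\}$ and independent of the draws. We put
\[
f_r(g)=\PP[g\in V_r],\qquad\lambda_r=1-\sum_g\mu(g)f_r(g).
\]
Thus $\lambda_r$ is the probability that draw $r+1$ increases the rank. It is nonincreasing in $r$, and $\sum_{r\ge0}\lambda_r=k$.

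Every rational distribution $\mu$ whose support spans $\F_q^k$ comes from a matrix. For fixed $k$, the law and the moments of $\tau_i$ are continuous on the set of distributions with spanning support. Hence we may use irrational distributions in asymptotic constructions. In all necessary conditions below, the field may depend on $k$, and $k$ may tend to infinity along a subsequence.

Logarithms are natural, and $U$ is uniform on $(0,1)$. The distribution function and the quantile function of a random variable $X$ are $F_X$ and $Q_X$. Two functions appear throughout:
\[
\Lambda(z)=-\log(1-z),\qquad\phi(z)=\int_0^z\Lambda=z-(1-z)\Lambda(z)=\sup_{y\ge0}\bigl(1-e^{-y}-y(1-z)\bigr).
\]
The variable $\Lambda(U)$ is standard exponential, and $\phi$ is convex with $\phi(0)=0$ and $\phi(1)=1$.

For a distribution $\nu$ on $\F_q^k$, let $R_r(\nu)$ be the expected dimension of the span of $r$ independent draws from $\nu$. The following concavity property is known in mechanism design, where it was proved for all matroids~\cite{Dug,DRY}. We include the short proof.

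\begin{lemma}\label{lem:concave}
The function $R_{r+1}$ is concave. In particular, for every distribution $\nu$,
\begin{equation}\label{eq:tangent}
R_{r+1}(\nu)\le R_{r+1}(\mu)-(r+1)\sum_g\bigl(\nu(g)-\mu(g)\bigr)f_r(g).
\end{equation}
\end{lemma}
\begin{proof}
The function $R_1$ is linear, so let $r\ge1$. The second derivative of $R_{r+1}$ at a distribution $\nu_0$, in a direction $\delta$ with $\sum_g\delta(g)=0$, equals
\[
(r+1)r\,\E\sum_{g,h}\delta(g)\delta(h)\dim\langle W,g,h\rangle,
\]
where $W$ is spanned by $r-1$ draws from $\nu_0$. Write $g\sim h$ if $g,h\notin W$ and $\langle W,g\rangle=\langle W,h\rangle$. Then
\[
\dim\langle W,g,h\rangle=\dim W+\mathbf 1[g\notin W]+\mathbf 1[h\notin W]-\mathbf 1[g\sim h].
\]
Hence the double sum equals $-\sum_C\delta(C)^2\le0$, where $C$ runs over the classes of $\sim$. The right-hand side of~\eqref{eq:tangent} is the tangent plane at $\mu$.
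\end{proof}

We will also let the draws arrive according to a Poisson process of rate $k$. Let $V(t)$ be their span at time $t$, and let $T$ be the first time at which $e_I\in V(t)$. Then
\begin{equation}\label{eq:poisson}
\E[T\mid\tau]=\tau/k,\qquad\Var[T\mid\tau]=\tau/k^2,
\end{equation}
so $T$ and $\tau/k$ have the same limits in distribution. Let $X_z$ be the span of an independent random subset of $\{e_1,\dots,e_k\}$ that contains each vector independently with probability $z$. For an independent column $g\sim\mu$, define
\[
\cR_k(t,y)=\frac1k\,\E\dim\bigl(V(t)+X_{1-e^{-y}}\bigr),\qquad\omega_k(t,z)=\PP[g\in V(t)+X_z].
\]

\begin{corollary}\label{cor:R}
The function $\cR_k$ is concave on $[0,\infty)^2$, its partial derivatives lie in $[0,1]$, and
\[
\cR_k(0,y)=1-e^{-y},\qquad\partial_t\cR_k(t,\Lambda(z))=1-\omega_k(t,z),\qquad\partial_y\cR_k(t,0)=\PP[T>t].
\]
\end{corollary}
\begin{proof}
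The space in the definition of $\cR_k$ is spanned by a Poisson sample of intensity $kt\mu+y\sum_i\delta_{e_i}$. Divide this intensity by a large $r$ and put the missing mass on the zero vector. The resulting distribution $\nu_r$ is affine in $(t,y)$, and $R_r(\nu_r)\to k\cR_k(t,y)$. This gives concavity. The derivative of the expected rank with respect to the intensity of a vector is the probability that the vector lies outside the span, which gives the formulas for the derivatives.
\end{proof}

Our second estimate shows that the rank grows slowly once most strands have been recovered.

\begin{lemma}\label{lem:tail}
If $\delta=\PP[\tau>r]$, then $r\lambda_r\le2k\delta\log(2e/\delta)$, where the right-hand side is $0$ for $\delta=0$.
\end{lemma}
\begin{proof}
The case $\delta=0$ is clear. For $S\subseteq\{1,\dots,k\}$, let $\pi_S$ be the projection onto the coordinates in $S$, and let $L^S_j=\mu\{g:\pi_Sg\notin\pi_SV_j\}$. This is nonincreasing in $j$. Since $1-L/2\le e^{-L/2}$, the sequence
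$2^{-\dim\pi_SV_j}\exp\bigl(\frac12\sum_{l<j}L^S_l\bigr)$
is a supermartingale. Hence $\E[2^{-|S|}e^{rL^S_r/2}]\le1$.

Multiply by $\delta^{|S|}$ and sum over $S$. Inside the expectation keep only the term of the set $S^*=\{i:e_i\notin V_r\}$, for which $L_r^{S^*}=1-\mu(V_r)$. We obtain
\[
\E\bigl[(\delta/2)^{|S^*|}e^{r(1-\mu(V_r))/2}\bigr]\le(1+\delta)^k\le e^{k\delta}.
\]
Since $\E|S^*|=k\delta$, the claim follows from Jensen's inequality.
\end{proof}

\section{Retrieval time of fountain codes}\label{sec:fountain}

Under a monotonicity condition, an LT code~\cite{Luby} with a fixed degree generating function $\Omega$ recovers a fraction $z$ of the strands after about $k\Lambda(z)/\Omega'(z)$ reads; see~\cite{DN,San,HBY}. We need a version that is uniform in $\Omega$ and has a relative error of order $k^{-1/2}$.

\begin{proposition}\label{prop:fountain}
Let $P$ be a nonzero power series with nonnegative coefficients and $\int_0^1P\le1$. Suppose that $Q=\Lambda/P$ is nondecreasing and at least $1/2$ on $(0,1)$. For all $k$ and $q$ there is a permutation-invariant distribution on $\{0,1\}^k\subseteq\F_q^k$, with spanning support, for which $T$ is stochastically dominated by
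\[
(1+\zeta)\,Q(U).
\]
Here $\zeta\ge0$ is independent of $U$, and $\|\zeta\|_p\le C_p/\sqrt k$ for all $p\ge1$, with $C_p$ depending only on $p$.
\end{proposition}
\begin{proof}
Let $\eta=k^{-1/2}$ and define
\begin{equation}\label{eq:Omega}
\Omega(z)=\sum_{d\ge1}\Omega_dz^d=\frac1{1+12\eta}\int_0^z\Bigl(P(v)+2\eta(1-v)^{-5/6}\Bigr)dv.
\end{equation}
Then $\Omega_d\ge0$, $\Omega_1>0$, and $\Omega(1)\le1$. With probability $\Omega_d$, choose $d$ indices independently and uniformly, and take the indicator vector of the set they form. With the remaining probability, take the zero vector. The probability of obtaining a nonzero vector supported in a given $j$-set is $\Omega(j/k)$. For $0\le j<k$ put
\[
a_j=k\bigl(\Omega((j+1)/k)-\Omega(j/k)\bigr)\ge\Omega'(j/k),\qquad a_{-1}=0.
\]

We describe the peeling decoder by exponential thresholds, as in Sellke's construction for epidemics~\cite{Sel}. Fix a time $t$. At stage $j\ge0$, indices $i_1,\dots,i_j$ have been processed. Another index $i$ is \emph{ready} if some draw up to time $t$ has a support that contains $i$ and is contained in $\{i,i_1,\dots,i_j\}$. If a ready unprocessed index exists, the smallest one becomes $i_{j+1}$; otherwise we stop. By induction, $e_{i_j}\in V(t)$ for each processed index.

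The supports first examined at stage $j\ge1$ contain $i_j$ and one unprocessed index, so they have not been examined at an earlier stage. Hence, at each stage $j$, the indices that are not yet ready become ready independently, each with probability $1-e^{-t(a_j-a_{j-1})}$. Let $E_1,\dots,E_k$ be independent standard exponentials with order statistics $E_{(1)}\le\dots\le E_{(k)}$. Until the decoder stops, the number of indices that have become ready evolves like $\#\{i:E_i\le ta_j\}$, and the decoder passes stage $j$ exactly when this number exceeds $j$. Since $\PP[T\le t]$ is the expected fraction of recovered strands, $T$ is stochastically dominated by
\begin{equation}\label{eq:max}
\max_{0\le j\le kU}E_{(j+1)}/a_j.
\end{equation}

Put $x_j=(j+1)/k$, $y_j=1-j/k$, and
\[
Z=\sqrt k\,\max_{0\le j<k}\bigl(E_{(j+1)}-\Lambda(j/k)\bigr)^+x_j^{-1/3}y_j^{2/3}.
\]
We claim that every moment of $Z$ is bounded uniformly in $k$. Write $E_{(j+1)}=\sum_{l=0}^jE'_l/(k-l)$ with independent standard exponentials $E'_l$. The mean of this sum is at most $\Lambda(j/k)+1/(ky_j)$. Since $x_jy_j\ge1/k$, the term $1/(ky_j)$ contributes at most $1$ to $Z$. The centered sums form a martingale. By the Marcinkiewicz--Zygmund inequality, for $p\ge2$ their $L^p$ norms are at most a constant times
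\[
\Bigl(\sum_{l\le j}(k-l)^{-2}\Bigr)^{1/2}\le\sqrt{2x_j/(ky_j)}.
\]
Split the indices $j\le k/2$ according to $x_j\in(2^{-s-1},2^{-s}]$, and the others according to $y_j\in(2^{-s-1},2^{-s}]$. By Doob's inequality, each block contributes $O_p(2^{-s/6})$ to $\|Z\|_p$. Summing over $s$ proves the claim.

Now apply $v\le1+v^5$ to $v=Zx_j^{1/3}y_j^{1/6}$, and use $x_j^{5/3}\le x_j\le\Lambda(j/k)+\eta y_j^{-5/6}$. This gives
\[
E_{(j+1)}\le\Lambda(j/k)+\eta y_j^{-5/6}v\le(1+\eta Z^5)\bigl(\Lambda(j/k)+\eta y_j^{-5/6}\bigr).
\]
For $j\le kU$, the last factor is at most $Q(U)\bigl(P(j/k)+2\eta y_j^{-5/6}\bigr)\le(1+12\eta)Q(U)a_j$. Thus~\eqref{eq:max} is at most $(1+\zeta)Q(U)$ with $1+\zeta=(1+12\eta)(1+\eta Z^5)$.
\end{proof}

Using this construction as the test distribution in Lemma~\ref{lem:concave}, we obtain a statement about every code: near $k$ reads, recovered strands force redundant reads.

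\begin{corollary}\label{cor:window}
For any sequence of matrices $G_k$ with $k$ rows and any $r=k+o(k)$,
\[
1-\lambda_r\ge\phi\bigl(\PP[\tau\le r]\bigr)-o(1).
\]
\end{corollary}
\begin{proof}
Let $\nu$ be the distribution of Proposition~\ref{prop:fountain} for $P=\Lambda$ and $Q=1$. For each fixed $\delta>0$, the expected number of strands recovered from $\lceil(1+\delta)k\rceil$ draws from $\nu$ is $k-o(k)$. One draw changes the rank by at most one, so $R_{r+1}(\nu)=k-o(k)$. As $R_{r+1}(\mu)\le k$, inequality~\eqref{eq:tangent} gives
\[
1-\lambda_r\ge\sum_g\nu(g)f_r(g)-o(1)=\E[\nu(V_r)]-o(1).
\]
If $V_r$ contains $j$ of the basis vectors, then $\nu(V_r)\ge\phi(j/k)/(1+12\eta)$ by~\eqref{eq:Omega}. Jensen's inequality completes the proof.
\end{proof}

\section{Limit laws of the retrieval time}\label{sec:laws}

Let $0<b_k=o(k)$. We call the law of a real random variable $\xi$ a \emph{limit law at scale $b_k$} if there are matrices $G_k$ with $k$ rows such that
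\[
Y_k=\frac{\tau-k}{b_k}\to\xi\ \text{ in distribution},\qquad\sup_k\E[(Y_k^+)^2]<\infty.
\]
Some condition on the upper tail is needed, since otherwise a code could almost ignore a vanishing fraction of the strands at no visible cost. By Fatou's lemma, a limit law has $\E[(\xi^+)^2]<\infty$. For every $\xi$ with this property we can define
\begin{equation}\label{eq:kappa}
\kappa(\xi)=\int_0^1\Lambda\,Q_\xi=\int_0^\infty\bigl(1-\phi(F_\xi)\bigr)-\int_{-\infty}^0\phi(F_\xi)\ \in[-\infty,\infty).
\end{equation}
Both expressions are the mean of the law with distribution function $\phi\circ F_\xi$. If $\xi$ is integrable, then $\kappa(\xi)-\E[\xi]=-\int(1-F_\xi)\log(1-F_\xi)$ is the cumulative residual entropy of~\cite{RCVW}, taken over the real line.

\begin{theorem}\label{thm:laws}
Let $0<b_k=o(k)$ and $\E[(\xi^+)^2]<\infty$.
\begin{enumerate}
\item If $\xi$ is a limit law at scale $b_k$, then $\kappa(\xi)\ge0$.
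\item If $b_k/\sqrt k\to\infty$ and $\kappa(\xi)\ge0$, then $\xi$ is a limit law at scale $b_k$. It is attained over every fixed field by zero-one matrices for which all $\tau_i$ have the same distribution.
\item If $b_k=O(\sqrt k)$, then no $\xi$ that has $\kappa(\xi)=0$, is bounded below, and has no atoms is a limit law at scale $b_k$. An example of such a variable is $\xi=\Lambda(U)-2$.
\end{enumerate}
\end{theorem}

Part 1 follows from the next proposition, which also describes the case of equality. Let $\ell_k(x)=\lambda_{\lfloor k+xb_k\rfloor}$, with $\lambda_r=1$ for $r<0$.

\begin{proposition}\label{prop:necessary}
Assume that $0<b_k=o(k)$, $\sup_k\E[(Y_k^+)^2]<\infty$, and $\E[(\xi^+)^2]<\infty$. Assume also that $\liminf_k\PP[Y_k\le x]\ge F_\xi(x)$ at all continuity points of $F_\xi$. Then $\kappa(\xi)\ge0$. If $\kappa(\xi)=0$, then $Y_k\to\xi$ in distribution and
\begin{equation}\label{eq:L1}
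\int_{\mathbb R}\bigl|1-\ell_k-\phi(F_\xi)\bigr|\to0.
\end{equation}
\end{proposition}
\begin{proof}
The identity $\sum_r\lambda_r=k$ can be written as
\begin{equation}\label{eq:area}
\int_{-\infty}^0(1-\ell_k)=\int_0^\infty\ell_k.
\end{equation}
Let $\psi=1-\phi(F_\xi)$. By Corollary~\ref{cor:window}, $\limsup_k\ell_k\le\psi$ almost everywhere. For $x>0$ we have $\PP[Y_k>x]\le\min\{1,C/x^2\}$, so Lemma~\ref{lem:tail} bounds all $\ell_k$ on $(0,\infty)$ by one integrable function. Applying Fatou's lemma to both sides of~\eqref{eq:area} gives $\int_{-\infty}^0(1-\psi)\le\int_0^\infty\psi$, that is, $\kappa(\xi)\ge0$.

Now let $\kappa(\xi)=0$. By~\eqref{eq:kappa} and~\eqref{eq:area}, $\int(\ell_k-\psi)=0$. On the negative half-line, $(\ell_k-\psi)^+$ is bounded by the integrable function $1-\psi$. Hence $\int(\ell_k-\psi)^+\to0$ by dominated convergence, and~\eqref{eq:L1} follows.

Finally, suppose that $\limsup_k\PP[Y_k\le x]>F_\xi(x)$ at a continuity point $x$. By Corollary~\ref{cor:window} and monotonicity, along a subsequence $\psi-\ell_k$ would exceed a positive constant on a fixed interval to the right of $x$. This contradicts~\eqref{eq:L1}.
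\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}, Part 2]
Let $\eps=b_k/k$. Suppose first that $Q_\xi$ is a polynomial and that $\kappa(\xi)=0$. The constant coefficient of $\Lambda Q_\xi$ is zero and its $n$-th coefficient is $O(1/n)$, while the $n$-th coefficient of $\Lambda$ is $1/n$. So, for large $k$, the series
\[
P=\Lambda\cdot(1-\eps Q_\xi)
\]
has nonnegative coefficients. Its integral is $1$, and Proposition~\ref{prop:fountain} applies with $Q=1/(1-\eps Q_\xi)$. Since $k^{-1/2}\ll\eps\ll1$, the variable $(T-1)/\eps$ is stochastically dominated by a variable that tends to $Q_\xi(U)$ in $L^2$. Moreover, $Y_k-(T-1)/\eps\to0$ in $L^2$ by~\eqref{eq:poisson}. Therefore
\begin{equation}\label{eq:uppertail}
\limsup_k\E[(Y_k^+)^2]\le\E[(\xi^+)^2],
\end{equation}
and Proposition~\ref{prop:necessary} shows that $Y_k\to\xi$.

If $Q_\xi$ is a polynomial and $\kappa=\kappa(\xi)>0$, apply this construction to $\xi-\kappa$. Then divide all column probabilities by $1+\eps\kappa$ and put the missing mass on the zero vector. This multiplies $T$ by $1+\eps\kappa$ in distribution, so again $Y_k\to\xi$ and~\eqref{eq:uppertail} holds.

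In general $\int\Lambda|Q_\xi|<\infty$, because $\kappa(\xi)\ge0$. Truncate $Q_\xi$ to $[-N,N]$ and approximate the result within $1/N$ in $L^2$ by one of its Bernstein polynomials, which are nondecreasing. After adding a constant that tends to zero, we obtain nondecreasing polynomials $Q_N$ with
\[
Q_N(U)\to Q_\xi(U)\ \text{in probability},\qquad\int_0^1\Lambda Q_N=\kappa(\xi),\qquad\sup_N\|Q_N^+\|_2<\infty.
\]
Use the construction for $Q_N$, and let $N$ tend to infinity slowly enough with $k$.
\end{proof}

For Part 3 we show that equality at a scale $O(\sqrt k)$ forces almost all columns to be equally likely to be redundant. We then show that this is incompatible with the function $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:laws}, Part 3]
Suppose that such a $\xi$ is a limit law. By~\eqref{eq:L1}, monotonicity, and the continuity of $F_\xi$, we have $1-\ell_k\to\phi(F_\xi)$ pointwise. For $z\in\{1/4,1/2\}$ choose $x$ with $F_\xi(x)=z$, and let $r=\lfloor k+xb_k\rfloor$ and $f=f_r$. Then $\PP[\tau\le r]\to z$ and $\bar f:=\int f\,d\mu\to\phi(z)$.

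\textbf{Step 1.} We show that $\Var_\mu[f]\to0$. Let $M=r+1-\dim V_{r+1}$ be the number of redundant draws, and let $x_0$ be a lower bound for $\xi$. By~\eqref{eq:L1}, the expected number of redundant draws among the first $\lfloor k+x_0b_k\rfloor$ is $o(b_k)$. Hence there is a constant $A$ with $\PP[M\le A\sqrt k]\to1$.

Fix $L>0$ and let $\nu=\bigl(1+L(f-\bar f)/\sqrt k\bigr)\mu$. The likelihood ratio of $r+1$ draws from $\nu$ with respect to $\mu$ has second moment at most $(1+L^2/k)^{r+1}=O(1)$. By Cauchy--Schwarz, $M\le A\sqrt k$ with probability tending to one under $\nu$ as well. Changing one draw changes $M$ by at most one, so $\Var_\nu[M]\le r+1$ by the Efron--Stein inequality. Chebyshev's inequality then gives $\E_\nu[M]\le(A+2)\sqrt k$ for large $k$. On the other hand, \eqref{eq:tangent} gives
\[
\E_\nu[M]\ge(r+1)L\Var_\mu[f]/\sqrt k.
\]
Since $L$ is arbitrary, $\Var_\mu[f]\to0$.

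\textbf{Step 2.} Fix $0<s\le1/4$ and let $p(g)=\PP[g\in V(s)+X_z]$. We show that
\begin{equation}\label{eq:fp}
\int(f-p)^+d\mu\to0.
\end{equation}
Let $B=\{f>p\}$. Let $\nu$ be $s\mu|_B+\frac{\Lambda(z)}k\sum_i\delta_{e_i}$, with the missing mass on the zero vector; note that $s+\Lambda(z)<1$. By~\eqref{eq:tangent} and the identity $\phi(z)+(1-z)\Lambda(z)=z$,
\[
R_{r+1}(\nu)/k\le z+s\int_B(1-f)\,d\mu+o(1).
\]
Replacing $r+1$ by a Poisson number of draws with mean $k$ changes the left-hand side by $o(1)$. The resulting span is generated by $X_z$ and by the draws from $B$ up to time $s$. Each such draw $g$ increases the rank with probability at least $1-p(g)$. So the left-hand side is at least $z+s\int_B(1-p)\,d\mu-o(1)$, which proves~\eqref{eq:fp}. In particular,
\begin{equation}\label{eq:omegalow}
\omega_k(s,z)\ge\phi(z)-o(1).
\end{equation}

\textbf{Step 3.} From now on let $z=1/2$. Corollary~\ref{cor:R} gives $1-e^{-y}\le\cR_k(s,y)\le1-e^{-y}+s$. Comparing the values at $y=\Lambda(z)$ and $y=\Lambda(z)+\sqrt s$, concavity yields $\partial_y\cR_k(s,\Lambda(z))\ge1-z-2\sqrt s$. Also $\cR_k(1,0)\to1$, because $\tau/k\to1$ in probability. Evaluating the tangent plane at $(s,\Lambda(z))$ at the point $(1,0)$, we get
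\begin{equation}\label{eq:omegaup}
\omega_k(s,z)\le\phi(z)+3\sqrt s+o(1).
\end{equation}
With Step 1 and~\eqref{eq:fp}, this shows that $\int|p-\phi(z)|\,d\mu\le3\sqrt s+o(1)$.

For a subspace $V$, let $\hat p(g,V)=\PP[g\in V+X_z]$, which is increasing in $V$. Let $s\le1/8$, let $g\sim\mu$, and let $V,V'$ be independent copies of $V(s)$. Then $V+V'$ is a copy of $V(2s)$, and by~\eqref{eq:omegalow} and~\eqref{eq:omegaup},
\[
\E|\hat p(g,V)-p(g)|\le\E|\hat p(g,V)-\hat p(g,V')|\le2\bigl(\omega_k(2s,z)-\omega_k(s,z)\bigr)\le9\sqrt s+o(1).
\]
The intersection of two independent copies of $X_{1/2}$ is a copy of $X_{1/4}$. Therefore
\[
\phi(1/4)-o(1)\le\omega_k(s,1/4)\le\E[\hat p(g,V)^2]\le\phi(1/2)^2+24\sqrt s+o(1).
\]
For small $s$ this is a contradiction, since $\phi(1/4)>0.034$ and $\phi(1/2)^2<0.024$.
\end{proof}

\section{Expectation versus variance}\label{sec:variance}

We turn to fluctuations of order $k$. For $\eps>0$ and $0\le z<1$, let $u_\eps(z)\ge1$ be the solution of
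\begin{equation}\label{eq:cubic}
u^2(u-1)=\eps\Lambda(z).
\end{equation}
Put $c_\eps=\int_0^1\Lambda/u_\eps$ and $Q_\eps=c_\eps u_\eps$, so that $\int_0^1\Lambda/Q_\eps=1$. Let $m_\eps$ and $s_\eps$ be the mean and the standard deviation of $Q_\eps(U)$. From $0\le1+\eps\Lambda-u_\eps\le2\eps^2\Lambda^2+\eps^3\Lambda^3$ we get $c_\eps\ge1-2\eps$ and, as $\eps\to0$,
\begin{equation}\label{eq:expansion}
m_\eps=1-\eps+O(\eps^2),\qquad s_\eps=\eps+O(\eps^2).
\end{equation}

\begin{theorem}\label{thm:frontier}
Let $\eps>0$. A sequence of matrices $G_k$ with $k$ rows and
\begin{equation}\label{eq:target}
\limsup_k\frac{\E[G_k]}k\le m_\eps,\qquad\limsup_k\frac{\sigma[G_k]}k\le s_\eps
\end{equation}
exists if and only if
\[
\eps\le\eps_*:=\frac4{27\log2}.
\]
In that case it exists over every fixed field. Every such sequence satisfies $\E[G_k]/k\to m_\eps$, $\sigma[G_k]/k\to s_\eps$, and $\tau/k\to Q_\eps(U)$ in distribution.
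\end{theorem}

Let $m_*=m_{\eps_*}$; numerical integration gives $m_*\approx0.924$. By continuity, every $m\in[m_*,1)$ equals $m_\eps$ for some $\eps\le\eps_*$. The theorem then says that $s_\eps k$ is asymptotically the smallest standard deviation of a linear code with expectation at most $(m+o(1))k$.

The proof has two ingredients. The first is a constraint on limits of $\tau/k$, together with its case of equality. For symmetric ensembles of bounded column weight, the integral below is evaluated in~\cite[Lemma~10]{BEG}, where random columns of weight one are also added to the sample. Within the class of LT codes, the obstruction that comes from nonnegative coefficients is noted in~\cite{HBY}. Here the matrices are arbitrary.

\begin{proposition}\label{prop:macro}
Suppose that $\tau/k$ converges in distribution to a finite random variable $X$, and let $Q=Q_X$. Then
\begin{equation}\label{eq:budget}
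\int_0^1\Lambda/Q\le1.
\end{equation}
If equality holds and $Q$ is continuous and strictly increasing, then $\Lambda/Q$ is given on $(0,1)$ by a power series with nonnegative coefficients.
\end{proposition}
\begin{proof}
By Corollary~\ref{cor:R}, along a subsequence $\cR_k$ converges locally uniformly to a concave function $\cR$. Let $\rho(t)=\cR(t,0)$. If $\rho$ is differentiable and $F_X$ is continuous at $t>0$, then the tangent planes of the $\cR_k$ at $(t,0)$ converge, and
\begin{equation}\label{eq:plane}
\cR(s,y)\le\rho(t)+(s-t)\rho'(t)+y\bigl(1-F_X(t)\bigr)\qquad\text{for all }s,y\ge0.
\end{equation}
Taking $s=0$ and optimizing over $y$ gives $\rho(t)-t\rho'(t)\ge\phi(F_X(t))$. Since $\rho(t)\le\min\{t,1\}$, for every $t>0$ we obtain
\begin{equation}\label{eq:integrated}
1\ge\frac{\rho(t)}t=\int_t^\infty\frac{\rho(s)-s\rho'(s)}{s^2}\,ds\ge\int_t^\infty\frac{\phi(F_X(s))}{s^2}\,ds=\int_0^1\frac{\Lambda(z)}{\max\{t,Q(z)\}}\,dz.
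\end{equation}
Letting $t\to0$ proves~\eqref{eq:budget}.

Now assume the hypotheses of the second statement, and let $\Phi(z)=\int_0^z\Lambda/Q$. We first show that
\begin{equation}\label{eq:slope}
\lim_{s\downarrow0}\,\limsup_k\bigl|\omega_k(s,z)-\Phi(z)\bigr|=0\qquad\text{for }0<z<1.
\end{equation}
Equality in~\eqref{eq:budget} forces equality in the second inequality of~\eqref{eq:integrated}. Thus $\rho$ is continuously differentiable, $\rho-t\rho'=\phi(F_X)$, and $\rho'(Q(z))=1-\Phi(z)$. For $t=Q(z)$, inequality~\eqref{eq:plane} becomes
\[
\cR(s,y)\le\phi(z)+s(1-\Phi(z))+y(1-z).
\]
Equality holds at $(Q(z),0)$ and at $(0,\Lambda(z))$, hence by concavity on the segment between them. In particular, $\cR(s,\Lambda(z))\le z+s(1-\Phi(z))$. For small $s$, the intermediate value theorem places $(s,\Lambda(z))$ on the segment belonging to some $z'>z$, with $z'\to z$ as $s\to0$. Hence
\[
\cR(s,\Lambda(z))=\phi(z')+\Lambda(z)(1-z')+s(1-\Phi(z'))\ge z+s(1-\Phi(z')).
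\]
So the right derivative of $\cR(\cdot,\Lambda(z))$ at $0$ is $1-\Phi(z)$. The number $1-\omega_k(s,z)$ lies between the difference quotients of $\cR_k(\cdot,\Lambda(z))$ over $[0,s]$ and $[s,2s]$, and~\eqref{eq:slope} follows.

It remains to show that $\Phi$ is a power series with nonnegative coefficients. Fix $N$ and color the coordinates independently and uniformly with $N$ colors. Let $\pi_a$ be the projection onto the coordinates of color $a$. For an independent column $g\sim\mu$, define the random set of colors
\[
D=\{a:\pi_ag\notin\pi_aV(s^2)\}.
\]
Let $J$ be a set of $j$ colors, $0<j<N$, and let $X^J$ be the span of the basis vectors with colors in $J$. It is a copy of $X_{j/N}$. If $g\in V(s^2)+X^J$, then $D\subseteq J$. If $D\subseteq J$, then $g$ lies in
\[
W=X^J+\sum_a\pi_aV(s^2),\qquad\text{where }\ \E\dim(W/X^J)\le Ns^2k.
\]
After time $s^2$, at most $\dim(W/X^J)$ draws fall in $W$ but outside the current space $V(t)+X^J$. Such draws arrive at the expected rate $k\,\PP[g\in W\setminus(V(t)+X^J)]$, which is nonincreasing in $t$. So this probability is at most $Ns$ at time $t=s^2+s$, and
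\[
\omega_k(s^2,j/N)\le\PP[D\subseteq J]\le\omega_k(s^2+s,j/N)+Ns.
\]
By the symmetry of the colors, $\PP[D\subseteq J]=\sum_d\PP[|D|=d]\binom jd/\binom Nd$. Let $k\to\infty$ and then $s\to0$. By~\eqref{eq:slope} and compactness, there is a probability vector $(p_d^{(N)})_{0\le d\le N}$ with
\[
\Phi(j/N)=\sum_dp^{(N)}_d\binom jd\Big/\binom Nd\qquad\text{for }0<j<N.
\]
Finally, take $j=\lfloor zN\rfloor$ and let $N\to\infty$ along a subsequence on which every $p_d^{(N)}$ has a limit $p_d$. The ratio of binomial coefficients is at most $z^d$ and tends to $z^d$. By dominated convergence, $\Phi(z)=\sum_dp_dz^d$.
\end{proof}

The second ingredient explains the constant $\eps_*$.

\begin{lemma}\label{lem:positive}
The function $A=\Lambda/u_\eps$ is given on $(0,1)$ by a power series with nonnegative coefficients if and only if $\eps\le\eps_*$.
\end{lemma}
\begin{proof}
Suppose that such a series exists. Then $u=\Lambda/A$ is meromorphic in the unit disc and satisfies~\eqref{eq:cubic} there, so it has no poles. It is real on $(-1,1)$, and $u(0)=1$. Differentiating~\eqref{eq:cubic} gives $u(3u-2)u'=\eps/(1-z)\ne0$, so $u>2/3$ on $(-1,1)$. Hence $\eps\Lambda(z)=u^2(u-1)>-4/27$ on this interval. Letting $z\to-1$ gives $\eps\le\eps_*$.

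Conversely, let $\eps\le\eps_*<0.214$. We use the fact that the Fuss--Catalan numbers $\frac1{2n+1}\binom{3n}n$ are the moments of a random variable $B$ with values in $[0,27/4]$; see~\cite{Mlo,PZ}. In particular, $\E[B]=1$ and $\E[B^2]=3$. The function
\[
\Psi(w)=\E\Bigl[\frac1{1+Bw}\Bigr]
\]
is holomorphic off $(-\infty,-4/27]$. The generating function equation of these numbers gives $w\Psi^3+\Psi=1$. It follows that $\Psi$ is bounded, that it has limits on both sides of the cut, and that $u_\eps=1/\Psi(\eps\Lambda)$.

Since $\eps\log2\le4/27$, the function $A=\E[\Lambda/(1+\eps B\Lambda)]$ is holomorphic off the real half-lines $|x|\ge1$. It satisfies $|A|=O(|\Lambda|)$, and $\im A\ge0$ in the upper half-plane. By Cauchy's formula, its Taylor coefficients are $A_0=0$ and
\[
A_n=\frac1\pi\int_{|x|>1}\frac{\im A(x+i0)}{x^{n+1}}\,dx\qquad(n\ge1).
\]
Thus $A_n\ge0$ for odd $n$. Direct expansion gives $A_2=\frac12-\eps>0$. For even $n\ge4$, let $Y$ be independent of $B$ with density $ny^{-n-1}$ on $(1,\infty)$. Then $nA_n=\alpha_n-\beta_n$, where
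\[
\alpha_n=\tfrac1\pi\,\E[\im A(Y+i0)],\qquad\beta_n=\tfrac1\pi\,\E[\im A(-Y+i0)].
\]

We bound $\alpha_n$ from below. We have $\Lambda(Y+i0)=L+i\pi$ with $L=-\log(Y-1)$. The variable $Y-1$ is a ratio of independent gamma variables of shapes $1$ and $n$. Hence $\E[L]$ is the harmonic number $H=H_{n-1}$, and $\Var[L]\le\pi^2/3$. By Jensen's inequality,
\[
\alpha_n=\E\Bigl[\frac1{(1+\eps BL)^2+\pi^2\eps^2B^2}\Bigr]\ge\frac1{1+2\eps H+3\eps^2H^2+4\pi^2\eps^2}\ge\frac1{2.81+0.43H+0.14H^2}.
\]
From $H\le1+\log n$ we get $H\le1.22\sqrt n$ and $H^2\le3.58\sqrt n$. For $n\ge4$ the last denominator is therefore at most $2.5\sqrt n$, and $\alpha_n\ge0.4/\sqrt n$.

We bound $\beta_n$ from above. At $z=-y+i0$ we have $\eps A=u(u-1)$, where $u^2(u-1)=-v$ and $v=\eps\log(1+y)$. If $u$ is real, then $\im A=0$. If $u=a+ib$ with $b\ne0$, then the cubic equation gives
\[
b^2=a(3a-2),\qquad v=2a(2a-1)^2.
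\]
Thus $a>2/3$, and convexity gives $v\ge4/27+2(a-2/3)$. Consequently,
\[
(\eps\im A)^2=b^2(2a-1)^2=\tfrac12v(3a-2)\le\tfrac34v\bigl(v-\tfrac4{27}\bigr)\le\tfrac34\eps^2(\log2+\log y)\log y,
\]
where we used $4/27\ge\eps\log2$ and $1+y\le2y$. Since $\log Y$ is exponential with mean $1/n$,
\[
\beta_n^2\le\frac3{4\pi^2}\Bigl(\frac{\log2}n+\frac2{n^2}\Bigr)<\frac{0.1}n<\alpha_n^2\qquad(n\ge4).
\]
Hence $A_n>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Let $G_k$ satisfy~\eqref{eq:target}. The variable
\begin{equation}\label{eq:shifted}
X'_k=\bigl(\tau-\E[\tau\mid I]+\E[G_k]\bigr)/k\ \ge\ \tau/k
\end{equation}
has mean $\E[G_k]/k$ and standard deviation at most $\sigma[G_k]/k$. Every subsequence has a further subsequence along which $\E[G_k]/k\to m$, $\sigma[G_k]/k\to s$, and, in distribution, $\tau/k\to X$ and $X'_k\to X'$. Then $\E[X']=m\le m_\eps$ and $\sd(X')\le s\le s_\eps$, where $\sd$ denotes standard deviation.

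Let $Q=Q_{X'}\ge Q_X$. By~\eqref{eq:cubic}, the weight $w=\Lambda/Q_\eps^2=(u_\eps-1)/(\eps c_\eps^2)$ is positive and is an increasing affine function of $Q_\eps$. Hence, by Cauchy--Schwarz,
\[
\int_0^1wQ\le m\int_0^1w+s\cdot\sd(w(U))\le m_\eps\int_0^1w+s_\eps\sd(w(U))=\int_0^1wQ_\eps=1.
\]
Using~\eqref{eq:budget} and the tangent line of $x\mapsto1/x$ at $Q_\eps$, we obtain
\[
1\ge\int_0^1\frac\Lambda{Q_X}\ge\int_0^1\frac\Lambda Q\ge\int_0^1\Bigl(\frac{2\Lambda}{Q_\eps}-wQ\Bigr)\ge1.
\]
Equality holds throughout. So $m=m_\eps$, $s=s_\eps$, and $Q_X=Q=Q_\eps$, which proves the last assertion. Moreover, equality holds in~\eqref{eq:budget}, so Proposition~\ref{prop:macro} and Lemma~\ref{lem:positive} give $\eps\le\eps_*$.

Conversely, let $\eps\le\eps_*$. By Lemma~\ref{lem:positive} and the bound $Q_\eps\ge c_\eps\ge1-2\eps>1/2$, Proposition~\ref{prop:fountain} applies to $P=\Lambda/Q_\eps$. For the resulting codes, all moments of $T$ are bounded, and hence so are those of $\tau/k=\E[T\mid\tau]$. Every subsequential limit $X$ of $\tau/k$ has $Q_X\le Q_\eps$, and~\eqref{eq:budget} forces $Q_X=Q_\eps$. Thus $\tau/k\to Q_\eps(U)$ together with all moments. Since all $\tau_i$ have the same law, \eqref{eq:target} holds.
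\end{proof}

\section{Higher moments and applications}\label{sec:moments}

\subsection{The price of a smaller expectation}

The results of the two previous sections combine into one inequality that holds whatever the size of the variance.

\begin{theorem}\label{thm:sd}
For every $c>1$ there is $k_0$ such that every rank $k$ matrix $G\in\F_q^{k\times n}$ with $k\ge k_0$, for any $q$ and $n$, satisfies
\[
\E[G]+c\,\sigma[G]\ge k.
\]
The statement is false for every $c<1$, over every fixed field.
\end{theorem}
\begin{proof}
The variable $\Lambda(U)$ has mean and variance $1$. So, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\kappa(\xi)\le\E[\xi]+\sd(\xi)
\end{equation}
for every $\xi$ with finite variance. Suppose that $b_k:=k-\E[G_k]>c\,\sigma[G_k]$ for infinitely many $k$. The variables $W_k=(\tau-\E[\tau\mid I])/b_k$ have mean $0$ and standard deviation at most $1/c$. Along a subsequence they converge to a variable $W$ with the same two properties, and $b_k/k\to\beta\in[0,1]$. By~\eqref{eq:cs}, $\kappa(W-1)<0$.

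If $\beta=0$, this contradicts Proposition~\ref{prop:necessary}, since $Y_k\le W_k-1$. If $\beta>0$, then the variables~\eqref{eq:shifted} converge to $X'=1+\beta(W-1)$, and $\kappa(X')<1$. But~\eqref{eq:budget}, applied along a further subsequence, gives $\int\Lambda/Q_{X'}\le1$. Hence $\kappa(X')=\int\Lambda Q_{X'}\ge(\int\Lambda)^2=1$ by Cauchy--Schwarz, a contradiction.

For $c<1$, use Theorem~\ref{thm:frontier} and~\eqref{eq:expansion} with a small $\eps$.
\end{proof}

\subsection{Moments of high order}

Fix $q$ and $p\ge1$. Let $M_p^-$ and $M_p^+$ be the lower and upper limits, as $k\to\infty$, of
\[
\inf_G\,\max_i\,\E[\tau_i(G)^p]/k^p,
\]
where $G$ ranges over the rank $k$ matrices with $k$ rows and any length. The gain from coding does not disappear for large $p$.

\begin{corollary}\label{cor:moments}
We have $M_p^-\ge\Gamma\bigl(2-\frac1{p+1}\bigr)^{p+1}$, and, with $\gamma$ denoting Euler's constant,
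\[
\lim_{p\to\infty}M_p^-=\lim_{p\to\infty}M_p^+=e^{\gamma-1}\approx0.655.
\]
\end{corollary}
\begin{proof}
Along a sequence approaching $M_p^-$, the variables $\tau/k$ are tight. If $Q$ is the quantile function of a subsequential limit, then $\int Q^p\le M_p^-$ by Fatou's lemma. H\"older's inequality and~\eqref{eq:budget} give
\[
\Gamma\Bigl(2-\frac1{p+1}\Bigr)=\int_0^1\Lambda^{\frac p{p+1}}\le\Bigl(\int_0^1\frac\Lambda Q\Bigr)^{\frac p{p+1}}\Bigl(\int_0^1Q^p\Bigr)^{\frac1{p+1}}\le(M_p^-)^{\frac1{p+1}}.
\]
For $p=1$ this is the Cauchy--Schwarz step that produces $\pi/4$ in~\cite{HBY,BEG}. Since $\Gamma'(2)=1-\gamma$, the lower bound tends to $e^{\gamma-1}$.

Now let $S$ be a nondecreasing polynomial on $[0,1]$ with $\int\Lambda S=0$. For large $p$, Proposition~\ref{prop:fountain} applies to $P=\Lambda\cdot(1-S/p)$, as in the proof of Theorem~\ref{thm:laws}. Since $\E[(\tau/k)^p]\le\E[T^p]$, we get
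\[
M_p^+\le\int_0^1(1-S/p)^{-p}\longrightarrow\int_0^1e^S\qquad(p\to\infty).
\]
The increasing function $S_0=\log\Lambda+\gamma-1$ satisfies $\int\Lambda S_0=0$ and $\int e^{S_0}=e^{\gamma-1}$. Truncating $S_0$, passing to Bernstein polynomials, and adding a small constant gives admissible polynomials $S$ with $\int e^S$ arbitrarily close to $e^{\gamma-1}$.
\end{proof}

\subsection{Comparisons}

Table~\ref{tab:compare} compares points of the optimal curve with three of the families considered in~\cite{BLL+}. The rounded entries come from numerical integration and are not used in any proof. For the rate $1/2$ code we integrated the limit $y^3/(1-y+y^2)^2$ of $\PP[\tau>tk]$, where $y=e^{-t/2}$, which is obtained from the minimal recovery sets listed in~\cite{BLL+}.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
Code & $\lim\E[G]/k$ & $\lim\sigma[G]/k$\\ \hline\hline
Identity code & $1$ & $1$\\ \hline
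Systematic MDS codes with $n/k\to\infty$ & $1$ & $0$\\ \hline
Rate $1/2$ code of~\cite{BSGY} & $0.946$ & $0.72$\\ \hline\hline
Optimal, $\eps=0.1$ & $0.948$ & $0.057$\\ \hline
Optimal, same expectation as the rate $1/2$ code & $0.946$ & $0.060$\\ \hline
Optimal, $\eps=\eps_*$ & $0.924$ & $0.088$\\ \hline
\end{tabular}
\caption{Asymptotic expectation and standard deviation.}\label{tab:compare}
\end{table}

Thus the expectation $(8\sqrt3\pi-18)k/27$ computed in~\cite{BLL+} can be reached asymptotically with a standard deviation about twelve times smaller than that of the rate $1/2$ code, and no linear code does better. Our optimal codes are much longer than that code, and we do not determine the tradeoff at a fixed positive rate.

\end{document}
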